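\documentclass[11pt,letterpaper]{article}
\usepackage[ruled,linesnumbered,noend,algo2e]{algorithm2e}
\usepackage{fullpage}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\opt}{\mu^{\star}}
\newcommand{\rd}[1]{\lfloor #1 \rfloor_h}
\newcommand{\e}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Short Proofs for Dynamic Pricing with Finitely Many Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices to $T$ buyers whose private values are drawn independently from a distribution with $K$ atoms. The number, positions, and masses of the atoms are unknown. We give short, self-contained proofs of the two general regret guarantees of Cesa-Bianchi, Cesari, and Perchet for this problem, both in stronger form, using simpler algorithms.
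\begin{enumerate}
\item Their main theorem concerns a seller who knows a lower bound $\gamma$ on the masses. We obtain regret $\sum_{k\colon\Delta_k>0}(\ln T)/\Delta_k+\co\big(K(\ln T)/\gamma^2\big)$, where $\Delta_k$ is the revenue gap of the $k$-th valuation. This saves a factor of $4$ in the first term and a factor of $\ln\ln T$ in the second.
\item For a seller who knows nothing about the distribution, we obtain regret $\co\big(\sqrt{KT\ln T}\big)$, with no additive term depending on the instance.
\end{enumerate}
Both proofs charge the revenue that a price actually loses to the exploration bonus it has received.
\end{abstract}

\section{Introduction}
In dynamic pricing, a seller meets $T$ buyers one at a time and names a price in $[0,1]$ to each. A buyer pays the price if it does not exceed her private valuation, and otherwise leaves. The seller sees only this decision. Performance is measured by the regret, the expected revenue lost relative to the best fixed price. For i.i.d.\ valuations with an arbitrary distribution, \citet{kleinberg2003value} showed that the optimal regret is $T^{2/3}$ up to logarithmic factors.

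\citet{ccp} showed that much better rates are possible when the distribution has a finite support, even if neither the support nor its size $K$ is known. Their main result \citep[Theorem~5]{ccp} is that an efficient seller, given only $T$ and a lower bound $\gamma$ on the probability of each valuation, can achieve
\begin{equation}
\label{eq:ccp}
	R_T \le \sum_{k\colon\Delta_k>0}\frac{4\ln T}{\Delta_k}+\co\left(\frac{K\ln T}{\gamma^2}\ln\ln T\right)~.
\end{equation}
Their algorithm interleaves up to $K$ copies of the cautious search of \citep{kleinberg2003value} under the control of a variant of UCB1 \citep{auer2002finite}. The analysis needs a regret bound for cautious search, a bound on how fast its intervals shrink, a coupling of the interleaved searches with separate ones, and an analysis of UCB1 with inflated confidence bounds.

In this paper we prove a stronger bound (Theorem~\ref{th:main}) without these four ingredients. Caution serves to keep the rounds spent searching cheap. But the whole support can be located in $\co\big(K(\ln T)/\gamma^2\big)$ rounds, so the seller can afford to earn nothing in them. We find the valuations from the top down, by a binary search that can undo its mistakes and hence needs only constant confidence in each comparison. Each price found is the reference for the next search, so there are no concurrent searches to coordinate. What remains is a bandit problem with fixed arms. We handle it with a three-line observation (Lemma~\ref{lem:credit}): under an optimistic rule, the realized loss of an arm never exceeds its exploration bonus.

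The same observation gives a short proof of the distribution-free bound. In \citep[Theorem~3]{ccp} this bound is $\widetilde{\co}\big(\sqrt{KT}\big)$ plus a term that diverges when two valuations approach each other. We obtain $\co\big(\sqrt{KT\ln T}\big)$ on every instance (Theorem~\ref{th:free}) by halving a price interval whenever it has made a prescribed number of sales.

We prove these guarantees for our own algorithms, which are efficient and use the same information as those of \citep{ccp}. We do not reanalyze the original algorithms. The only results we take from the literature are the inequalities of Hoeffding and Chernoff. Sections~\ref{s:free} and~\ref{s:dep} are independent, and the proof of the main theorem is in the latter.

\section{Further related works}
We know of no other proof of~\eqref{eq:ccp}. The plan of searching first and running a bandit algorithm afterwards is already in \citep{ccp}. It is used there for the distribution-free bound, and is sketched for the distribution-dependent case with a search cost quadratic in $\ln T$. Binary search with backtracking, together with its analysis by distance in a tree, is due to \citet{feige1994}; Lemma~\ref{lem:walk} is their argument adapted to demand curves. Related searches are used by \citet{karp2007noisy} for ordered coins, by \citet{cheshire2020} for thresholding bandits, and by \citet{lazzaro2025} and \citet{graf2026} for locating change points.

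The instance-dependent term in the distribution-free bound was removed by \citet{bacchiocchi2025} and, independently, by \citet{lykouris2025}, so an instance-independent $\widetilde{\co}\big(\sqrt{KT}\big)$ bound is not new. The former work in epochs, each consisting of a recursive search for jumps and a shrinking of the price set. The latter combine the zooming algorithm of \citet{ksu2008} with variance-aware confidence intervals and bound a variance-aware zooming dimension. Theirs is the closest work to Section~\ref{s:free}, and the idea that zooming should adapt to the variance belongs to them. Counting sales achieves this adaptation with no variance estimates and no notion of dimension.

Finally, our index is a form of the upper confidence bound of \citep{auer2002finite}. Reading its bonus as an allowance for realized regret is close in spirit to regret balancing \citep{abbasi2020}.

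\section{Preliminaries and definitions}
The valuations $V_1,V_2,\dots$ are i.i.d.\ and take the values $0\le v_1<\dots<v_K\le1$ with positive probabilities $p_1,\dots,p_K$. The horizon $T\ge2$ is known. In round $t$ the seller posts $X_t\in[0,1]$, learns whether $V_t\ge X_t$, and earns $X_t$ if so. The demand is $D(x)=\P(V_1\ge x)$. If $v$ is the smallest valuation with $v\ge x$, then $D(v)=D(x)$. Hence $xD(x)$ attains its maximum $\opt$ at some valuation $v^\star$. We write
\[
	\Delta(x)=\opt-xD(x)\in[0,1]~,\qquad \Delta_k=\Delta(v_k)~,\qquad R_T=\E\sum_{t=1}^T\Delta(X_t)~.
\]
Equivalently, the regret $R_T$ is $T\opt$ minus the expected total revenue.

We use Hoeffding's inequality \citep{hoeffding1963} in its martingale form. If $Y_1,\dots,Y_n$ are adapted and $[0,1]$-valued, and $Z=\sum_i\big(Y_i-\E[Y_i\mid\text{past}]\big)$, then $\P(Z\ge z)$ and $\P(Z\le-z)$ are each at most $e^{-2z^2/n}$ for $z\ge0$.

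An \emph{arm} consists of a price $x$, the number $n$ of offers made with that arm, the number $s$ of resulting sales, and a \emph{credit} $c\ge0$ that never decreases. A new arm has $n=s=0$. As usual, we may assume that each possible arm carries its own sequence of i.i.d.\ Bernoulli variables of mean $D(x)$, and that $s$ is the sum of the first $n$ of them. The \emph{index rule} plays, in each round, an active arm maximizing
\[
	\frac{xs+c}{n+1}~.
\]

\begin{lemma}
\label{lem:credit}
Consider a run of the index rule in which, in every round, some active arm has index at least $\rho$. Then every arm satisfies $n\rho-xs\le c$ at all times.
\end{lemma}
\begin{proof}
The inequality holds for a new arm. Just before an arm is played its index is the largest, so $(n+1)\rho-xs\le c$. Playing it turns $n$ into $n+1$, and $s$ and $c$ never decrease.
\end{proof}

\section{Distribution-free bounds}
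\label{s:free}
Here the seller knows only $T$. Algorithm~\ref{alg:free} keeps $[0,1]$ covered by dyadic intervals. An interval $[x,x+w]$ is an arm with price $x$ and a fixed credit proportional to $1/w$. It is halved after a number of sales proportional to $1/w^2$. Lemma~\ref{lem:credit} will bound the regret by the total credit issued, so the task is to count the intervals that are halved.

\begin{algorithm2e}[ht]
\caption{\label{alg:free}}
\SetKwInput{kwInit}{Initialization}
\KwIn{horizon $T$.}
\kwInit{$L\gets\lceil3\ln T\rceil$; the only active arm is $[0,1]$.}
\For{$t=1,\dots,T$}{
	play one round of the index rule, where arm $[x,x+w]$ has price $x$ and credit $5L/w$\;
	\lIf{the arm played now has $s=L/w^2$}{replace it by its two halves, as new arms}
}
\end{algorithm2e}

We need a standard form of Chernoff's bound (cf.\ \citep{okamoto1959}): a binomial variable $S$ of mean $m$ satisfies $|\sqrt S-\sqrt m|\le\sqrt L$ with probability at least $1-2e^{-L}$.\footnote{For $m>0$, Chernoff's bound on the upper tail at $y\ge m$, or on the lower tail at $0\le y\le m$, is $e^{-\phi}$ with $\phi=y\ln(y/m)-y+m$. Applying $\ln z\ge1-1/z$ to $z=\sqrt{y/m}$ gives $\phi\ge(\sqrt y-\sqrt m)^2$.} In that case
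\begin{equation}
\label{eq:chernoff}
	|S-m|\le2\sqrt{LS}+L~.
\end{equation}

\begin{theorem}
\label{th:free}
On every instance with $K$ valuations, Algorithm~\ref{alg:free} has regret
\[
	R_T\le170\sqrt{KTL}+5L+8=\co\big(\sqrt{KT\ln T}\big)~.
\]
\end{theorem}
\begin{proof}
An interval is halved only if $L/w^2\le T$. So every arm is one of the fewer than $4\sqrt T$ dyadic intervals of length at least $1/(2\sqrt T)$. By a union bound, with probability at least $1-8/T$, inequality~\eqref{eq:chernoff} holds for the number of sales in the first $n$ offers of each of these intervals, for all $n\le T$. The complementary event adds at most $8$ to the regret, and we exclude it from now on. Since $s\le L/w^2$, every arm always satisfies
\begin{equation}
\label{eq:good}
	|s-nD(x)|\le3L/w~.
\end{equation}

In every round some active interval $[x,x+w]$ contains $v^\star$. For this arm $\opt\le(x+w)D(x)$, so
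\[
	(n+1)\opt\le1+(x+w)(s+3L/w)\le xs+5L/w~,
\]
where we used $x+w\le1$, $ws\le L/w$, and $1\le L/w$. Its index is therefore at least $\opt$. By Lemma~\ref{lem:credit}, every arm always satisfies
\begin{equation}
\label{eq:loss}
	n\opt-xs\le5L/w~.
\end{equation}

Now consider an arm at the moment it is halved, when $s=L/w^2$. It has made a sale, so there is a smallest valuation $v\ge x$, and $D(v)=D(x)$. By~\eqref{eq:good} and~\eqref{eq:loss},
\[
	vs-3L/w\le nvD(v)\le n\opt\le xs+5L/w~.
\]
Hence $v-8w\le x\le v$. As $x$ is a multiple of $w$, at most $9K$ intervals of each length are halved.

Let $w_1,w_2,\dots$ be the lengths of all the halved intervals. Counting their sales gives $\sum_iL/w_i^2\le T$. For $\e=\sqrt{18KL/T}$ we get
\[
	\sum_i\frac1{w_i}
	\le\sum_{i\colon w_i\ge\e}\frac1{w_i}+\sum_{i\colon w_i<\e}\frac{\e}{w_i^2}
	\le\frac{18K}{\e}+\frac{\e T}{L}=2\sqrt{\frac{18KT}{L}}~.
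\]
Summing~\eqref{eq:loss} over all arms ever created, $T\opt$ minus the total revenue is at most the total credit. This equals $5L+20L\sum_i1/w_i\le5L+170\sqrt{KTL}$.
\end{proof}

\section{Distribution-dependent bounds}
\label{s:dep}
We now prove the main theorem. The seller is given $T$ and a number $0<\gamma\le\min_kp_k$. It does not know $K$, and the valuations may be arbitrarily close to each other. Set
\[
	B=\lceil13/\gamma^2\rceil~,\qquad M=32\lceil\ln T\rceil~,\qquad h=2^{1-M/2}\le1/T~,
\]
and let $\rd{x}$ be $x$ rounded down to a multiple of $h$. It is convenient to allow prices in $(1,2]$. Their demand is zero, so the seller simulates such an offer by posting $1$ and recording a rejection.

Suppose first that demands could be observed exactly. Fix a reference price $b\in(0,2]$, and let $u$ be the largest valuation strictly below $b$, with $u=0$ if there is none. For every $x>0$,
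\begin{equation}
\label{eq:gap}
	D(x)-D(b)\ge\gamma\quad\text{if }x\le u~,\qquad\qquad D(x)-D(b)\le0\quad\text{if }x>u~.
\end{equation}
A binary search would then find $\rd{u}$. Starting from $b=2$, and using each result as the next reference, we would list the rounded valuations from the top down.

With the actual feedback, we \emph{test} $x$ against $b$ by offering each of the two prices $B$ times. The price $x$ \emph{passes} if $x=0$ or if it makes at least $\gamma B/2$ more sales than $b$. Otherwise it \emph{fails}. Since tests can err, the search is allowed to step back. It walks on the infinite binary tree with root $[0,2)$, in which the children of an interval are its two half-open halves. A move from the root to its parent leaves the walk at the root. Algorithm~\ref{alg:main} performs one walk for each reference price and then applies the index rule to the prices found. It halts after round $T$, whichever phase it is in.

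\begin{algorithm2e}[ht]
\caption{\label{alg:main}}
\SetKwInput{kwInit}{Initialization}
\KwIn{horizon $T$, lower bound $\gamma$.}
\kwInit{$b\gets2$, $\cp\gets\varnothing$.}
\While(\tcp*[f]{search phase}){$b>0$}{
	$I\gets[0,2)$\;
	\For(\tcp*[f]{one walk}){$M$ steps}{
		write $I=[a,a+w)$ and test $a$, $a+w/2$, and $a+w$ against $b$\;
		\lIf{$a$ fails or $a+w$ passes}{$I\gets$ the parent of $I$}
		\lElseIf{$a+w/2$ passes}{$I\gets[a+w/2,\,a+w)$}
		\lElse{$I\gets[a,\,a+w/2)$}
	}
	$b\gets\rd{\min I}$, and add $b$ to $\cp$ if $b>0$\;
}
create an arm with credit $1+\sqrt{n\ln T}$ for each price in $\cp$\tcp*{bandit phase}
run the index rule on these arms (post $0$ if $\cp=\varnothing$)\;
\end{algorithm2e}

\begin{lemma}
\label{lem:walk}
Let $b$ and $u$ be as above. Conditionally on the past, a walk with reference $b$ ends with $\rd{\min I}=\rd{u}$ with probability at least $1-1/T$.
\end{lemma}
\begin{proof}
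Call a test of $x$ correct if it passes when $x\le u$ and fails when $x>u$. By~\eqref{eq:gap} and Hoeffding's inequality for its $2B$ offers, a test is incorrect with probability at most $e^{-B\gamma^2/4}<1/24$. Call a step \emph{bad} if one of its three tests is incorrect. Given the past, a step is bad with probability at most $1/8$. By Hoeffding's inequality again, the number $F$ of bad steps exceeds $M/4$ with probability at most $e^{-M/32}\le1/T$.

Let $J$ be the interval of depth $M$ that contains $u$, and follow the distance from $I$ to $J$ in the tree. It starts at $M$, and a bad step increases it by at most one. Every other step decreases it by one. Indeed, $I$ has depth less than $M$ before each step. If $u\in I$, then $I$ is a proper ancestor of $J$ and the walk moves to the child containing $u$. If $u\notin I$, then $I$ is not an ancestor of $J$ and the walk moves to its parent.

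The final distance is thus at most $M-(M-F)+F=2F$. If $F\le M/4$, the final interval is within distance $M/2$ of $J$. It is then contained in the ancestor of $J$ of depth $M/2$, which is $\big[\rd{u},\rd{u}+h\big)$.
\end{proof}

\begin{theorem}
\label{th:main}
On every instance $(v_1,p_1),\dots,(v_K,p_K)$ with $\min_kp_k\ge\gamma$, Algorithm~\ref{alg:main} has regret
\[
	R_T\le\sum_{k\colon\Delta_k>0}\frac{\ln T}{\Delta_k}+(K+1)(6BM+7)
	=\sum_{k\colon\Delta_k>0}\frac{\ln T}{\Delta_k}+\co\left(\frac{K\ln T}{\gamma^2}\right)~.
\]
In particular, it satisfies~\eqref{eq:ccp}.
\end{theorem}
\begin{proof}
Assume $T>6BM(K+1)$ and $\opt>1/T$, since otherwise the bound is trivial.

We start with the search phase. The reference $b$ is always a multiple of $h$, so $v_k<b$ if and only if $\rd{v_k}<b$. Therefore, as long as the walks end as in Lemma~\ref{lem:walk}, they return the distinct positive numbers among $\rd{v_1},\dots,\rd{v_K}$ in decreasing order, and then $0$. This takes at most $K+1$ walks of $6BM$ rounds each, and costs at most $6BM(K+1)$. The probability that one of these walks goes wrong is at most $(K+1)/T$, which adds at most $K+1$ to the regret. From now on we condition on their success. This fixes $\cp$ and the start of the bandit phase, and leaves the law of the later valuations unchanged.

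Let $\rho=\opt-1/T$. Since $v^\star\ge\opt>h$, the price $x^\star=\rd{v^\star}$ belongs to $\cp$, and $x^\star D(x^\star)\ge(v^\star-h)D(v^\star)\ge\rho$. By Hoeffding's inequality and a union bound over $n\le T$, with probability at least $1-1/T$ this arm always has $s\ge nD(x^\star)-\sqrt{n\ln T}$. In that case its index is always at least $(n\rho+1)/(n+1)\ge\rho$. Lemma~\ref{lem:credit} then shows that the final counters of every arm $x\in\cp$ satisfy
\[
	n\opt-xs\le\frac nT+1+\sqrt{n\ln T}\le2+\sqrt{n\ln T}~.
\]
On the remaining event the left-hand side is at most $T$. Each price is chosen before the buyer's valuation is drawn, so $\E[s]=D(x)\E[n]$. The left-hand side therefore has expectation $\Delta(x)\E[n]$, which is the regret due to this arm. If $\Delta(x)>0$, taking expectations and using the AM--GM inequality gives
\[
	\Delta(x)\E[n]\le3+\E\sqrt{n\ln T}\le3+\frac{\Delta(x)\E[n]}{2}+\frac{\ln T}{2\Delta(x)}~,
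\]
that is,
\begin{equation}
\label{eq:arm}
	\Delta(x)\E[n]\le6+\frac{\ln T}{\Delta(x)}~.
\end{equation}

Finally, assign to each $x\in\cp$ the smallest valuation $v_k\ge x$. Since $x$ is a rounded valuation, $\rd{v_k}=x$, so the assignment is injective. Also $D(x)=D(v_k)$, whence $\Delta_k\le\Delta(x)\le\Delta_k+1/T$. If $\Delta_k=0$, the regret due to $x$ is at most $1$. If $\Delta_k>0$, it is at most $6+(\ln T)/\Delta_k$ by~\eqref{eq:arm}. Summing over $\cp$ and adding the cost $(K+1)(6BM+1)$ of the search phase proves the theorem.
\end{proof}

\section{Conclusions}
When the drops in the demand curve are bounded below, the main bound of \citep{ccp} does not require searching and earning at the same time. Doing one after the other gives a shorter proof and a better dependence on $T$. When the drops are not bounded below, there is no need to look for them: refining prices according to their sales automatically concentrates the refinement near the valuations.

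We have not optimized the numerical constants, and we have not revisited the lower bounds of \citep{ccp} or their results specific to two valuations. Our analysis charges a full unit of regret to each round of search, so it does not settle the best dependence on $\gamma$.

\end{document}
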